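# A Direct Proof of Adaptive Composition for Statistic Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage, introduced by Wang, Lin and Fanti, measures how much a data release helps an attacker guess one specified secret. Their main theorem says that this leakage is subadditive under adaptive composition. Its proof rests on a characterization of the worst-case prior and a closed-form expression for the leakage. We give a one-paragraph proof that needs neither: the attacker's posterior after each round is one of the priors that the definition already covers. We also treat their other three theorems directly. Post-processing, NP-hardness, the privacy of both mechanisms they analyze, and the distortion of randomized response all have short proofs. The stated distortion of quantization and the resulting mechanism comparison are incorrect, and we prove exact replacements. The stated approximation scheme cannot exist unless P = NP.

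**Index Terms.** Statistic maximal leakage, adaptive composition, guessing probability, privacy-utility tradeoffs.

## I. Introduction

A data holder often publishes several results about the same data, choosing each in light of the earlier ones. If every release says little about a secret, does the whole transcript also say little? Wang, Lin and Fanti [1] proposed *statistic maximal leakage* (SML), a variant of maximal leakage [2], to obtain such a guarantee for a known secret and an unknown prior. The measure has since been applied to textual data [3].

SML was designed to meet three requirements:

1. *Prior-independence:* the guarantee is uniform over priors.
2. *Secret-awareness:* only information about the specified secret counts.
3. *Composition and post-processing:* leakages add at worst, and processing an output does not increase them.

The first two are built into the definition, and post-processing is immediate from it. The substance is the adaptive composition theorem [1, Thm. 2], which we therefore take as the main theorem of [1]. Its proof there first solves the optimization problem that defines SML.

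In this work, we show that the optimization problem need not be solved, because the first requirement already yields composition. Our contributions are the following.

- *Composition.* We prove the theorem at full strength from the definition alone (Thm. 1). The proof conditions on the past, applies the definition, and averages. It uses no lemma and no outside result.
- *Computation.* We reprove the NP-hardness in [1, Thm. 1]. We show that the same reduction contradicts the approximation clause of that theorem unless P = NP (Thm. 3).
- *Mechanisms.* We replace the exchange arguments and binomial sums behind [1, Thm. 4] with symmetry and the inequality $\min(u,v)\ge uv$ on $[0,1]^2$. This confirms three of its four formulas, and corrects the fourth and the comparison drawn from it (Thm. 4).

The proof of Thm. 1 is independent of the other results.

## II. Related Work

We divide earlier work into *composition theorems for leakage* and *conditioning arguments*.

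### A. Composition Theorems for Leakage

*a) Statistic maximal leakage.* The proof in [1, Apps. A-C and D] has four steps.

1. It bounds the guessing ratio by a sum of column maxima.
2. It shows that a worst-case prior may be taken uniform on one input per secret value, which gives a closed form for SML.
3. It writes this closed form for the transcript in terms of a product of kernels.
4. It interchanges maxima, sums and products.

Our proof needs none of these steps.

*b) Maximal leakage.* Esposito, Gastpar and Issa [4] proved adaptive composition for maximal leakage, using the closed forms for maximal leakage and its conditional version and a chain rule from [2]. Their result can replace steps 3 and 4 above, which gives the shortest alternative route we know. That route still needs steps 1 and 2. Saeidian et al. [5] proved adaptive composition for pointwise maximal leakage.

*c) Quantitative information flow.* The optimal guessing probability is Smith's vulnerability [6]. SML is the $g$-capacity of Alvim et al. [7] for the gain function that rewards a correct guess of the secret. When the secret is the entire input, composition bounds are due to Barthe and Köpf [8] and Espinoza and Smith [9]. Kawamoto et al. [10] bound the $g$-leakage of non-adaptive compositions under a fixed prior. They show that subadditivity can then fail [10, Ex. 3.14], so the supremum over priors is essential below.

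### B. Conditioning Arguments

Conditioning on the past and applying a bound valid for every input distribution is a classical device. It is a standard way to see Shannon's theorem that feedback does not increase capacity [11]. Dodis et al. [12] track guessing probability under side information in their chain rule for average min-entropy. Boreale and Pampaloni [13] describe the leakage to an adaptive adversary by a Bellman equation. We claim no novelty for the device. Our observation is that it alone proves the theorem of [1].

## III. Notation and Problem Setting

We work in the model of [1]. The input $\Theta$ is drawn from a prior $\mathbb P_\Theta$ on a finite set $\mathbf\Theta$. The secret is $G=\mathfrak g(\Theta)$, where $\mathfrak g$ is a fixed function with $s$ distinct values. A mechanism $\mathcal M$ is a kernel $\mathbb P_{\Theta'|\Theta}$ with a finite output set. An attack is a kernel $\mathbb P_{\hat G|\Theta'}$ that turns the output into a guess. We write
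$$p_0=\max_g\mathbb P(G=g)$$
for the best success probability without any observation. Logarithms are natural, although the base is immaterial.

### A. Utility

Utility enters only in §V, where inputs and outputs are probability vectors. The distortion of $\mathcal M$ is
$$\Delta_{\mathcal M}=\sup_{\mathbb P_\Theta}\mathbb E\,D_{\rm TV}(\Theta,\Theta')=\max_{\theta}\mathbb E\,D_{\rm TV}(\theta,\mathcal M(\theta)).\tag{1}$$
The second equality holds because the expectation is linear in the prior.

## IV. Statistic Maximal Leakage

The SML of $\mathcal M$ is defined in [1] as
$$\Pi_{\mathcal M,\mathfrak g}=\sup_{\mathbb P_\Theta,\ \mathbb P_{\hat G|\Theta'}}\log\frac{\mathbb P(\hat G=G)}{\max_g\mathbb P(G=g)}.$$
Thus $\Pi_{\mathcal M,\mathfrak g}\le\Pi$ means exactly that
$$\mathbb P(\hat G=G)\le e^{\Pi}\max_g\mathbb P(G=g)\quad\text{for every prior and every attack.}\tag{2}$$

### A. Properties of Statistic Maximal Leakage

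In an adaptive composition, round $i$ releases $\Theta'^{(i)}=\mathcal M_i(\Theta,H_{i-1})$. Here $\mathcal M_i$ is a kernel, $H_i=(\Theta'^{(1)},\dots,\Theta'^{(i)})$ is the history, and $H_0$ is empty. The composed mechanism $\boldsymbol{\mathcal M}$ outputs all of $H_m$.

**Theorem 1** (Adaptive Composition; [1, Thm. 2]). *Suppose that for each $i\in[m]$ and each history $h$, the mechanism $\mathcal M_i(\cdot,h)$ has SML at most $\Pi_i$ with respect to $\mathfrak g$. Then*
$$\Pi_{\boldsymbol{\mathcal M},\mathfrak g}\le\sum_{i=1}^m\Pi_i.$$

(Proof in App. A.) The proof shows that round $i$ multiplies the attacker's best success probability by at most $e^{\Pi_i}$.

The hypothesis is the usual meaning of a guarantee for an adaptive mechanism, as in [4]. The last display of [1, App. D] uses a per-round quantity that also sums over histories. That quantity is at least $\max_h\Pi_{\mathcal M_i(\cdot,h),\mathfrak g}$, so Thm. 1 covers this reading too. It likewise covers the reading in which the pair $(\theta,h)$ is the input of $\mathcal M_i$, since a prior on pairs may fix $h$.

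**Theorem 2** (Post-Processing; [1, Thm. 3]). *For every kernel $\widetilde{\mathcal M}$ applied to the output of $\mathcal M$, we have $\Pi_{\widetilde{\mathcal M}\circ\mathcal M,\mathfrak g}\le\Pi_{\mathcal M,\mathfrak g}$.*

(Proof in App. B.) The attacker could have done the processing itself.

### B. Computational Hardness

**Theorem 3** (Hardness). *Computing SML is NP-hard. Unless P = NP, no algorithm approximates it within a factor $1+\rho$ in time polynomial in the input size and $1/\rho$.*

(Proof in App. C.) The first sentence and the reduction are from [1, Thm. 1]. That theorem also asserts an algorithm of the kind that the second sentence excludes.

## V. Mechanisms for Tabular Data

We next revisit the two mechanisms analyzed in [1, Thm. 4].

### A. Setup

As in that theorem, the $d\ge2$ feasible attribute combinations are known. (The number $d$ is written $\hat d_0^*$ in [1].) Inputs and outputs are the probability vectors in $\mathbb R^d$ whose entries are multiples of $1/\tau$. There are $N=\binom{\tau+d-1}{d-1}$ of them. When the secret is the fraction of a category, we take $\mathfrak g(\theta)=\theta_1$, so that $s=\tau+1$.

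### B. Mechanism Definition

*a) Randomized Response (RR).* For $\epsilon\ge0$, RR gives weight $e^\epsilon$ to its input and weight $1$ to every other vector. Put $r=(e^\epsilon-1)/N$. Equivalently, RR keeps its input with probability $r/(1+r)$, and otherwise outputs an independent uniform draw from all $N$ vectors.

*b) Quantization Mechanism (QM).* For $I\in[s]$, cut the secret values $g_1<\dots<g_s$ into $K=\lceil s/I\rceil$ consecutive bins of length $I$, the last possibly shorter. Bin $k\in\{0,\dots,K-1\}$ is represented by its member with index $\min\{kI+\lfloor I/2\rfloor+1,\,s\}$. QM draws uniformly from the vectors whose secret is the representative of the input's bin.

The truncation at $s$ only completes the definition in [1] when the last bin is short. None of our counterexamples uses it.

### C. Privacy-Utility Tradeoffs

**Theorem 4.** (Randomized Response) *For every secret function,*
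$$\Pi_{\rm RR,\mathfrak g}=\log\frac{1+sr}{1+r},\qquad\Delta_{\rm RR}=\frac{d-1}{d(1+r)}.$$

(Quantization Mechanism) *For every secret function, $\Pi_{\rm QM,\mathfrak g}=\log K$. If $\mathfrak g(\theta)=\theta_1$ and $\eta=\lfloor I/2\rfloor/\tau$, then*
$$\Delta_{\rm QM}=1-\frac{1-\eta}{d-1}.\tag{3}$$

(Mechanism Comparison) *If $\mathfrak g(\theta)=\theta_1$ and the two mechanisms have equal SML, then*
$$\Delta_{\rm RR}-\Delta_{\rm QM}=\frac{1-d\eta-(d-1)^2(K-1)/\tau}{d(d-1)}.\tag{4}$$

(Proof in App. D.) The first three formulas agree with [1]. In place of (3), [1] states
$$\frac12+\frac{d\lfloor I/2\rfloor-\tau}{2\tau(d-1)},$$
which is too small by $\frac{(d-2)(1-\eta)}{2(d-1)}$. The discrepancy comes from a factor $2$ dropped in a binomial sum in [1, App. F].

For a check by hand, take $d=3$, $\tau=2$ and $I=3$. On input $(0,1,0)$, QM outputs $(\frac12,\frac12,0)$ or $(\frac12,0,\frac12)$ with equal probability. The expected distance is $3/4$, whereas the formula of [1] gives a worst case of $5/8$.

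It is also claimed in [1] that $\lim_{\tau\to\infty}\Delta_{\rm RR}/\Delta_{\rm QM}\ge1$ at equal, non-trivial SML. By Thm. 4, this fails in general:

- For $d=3$, $I=s$ and $r=0$, both leakages are $0$ and the limit is $8/9$.
- For $d=5$, even $s\ge4$, $I=s/2$ and $r=1/(s-2)$, both leakages are $\log2$ and the limit is $64/65$.

The advantage of QM does hold for bins of intermediate length. Since $K-1=\lfloor\tau/I\rfloor$, (4) is nonnegative whenever $2(d-1)^2\le I\le\tau/d$.

## VI. Conclusion and Discussion

SML composes because its guarantee covers every prior, and hence every posterior. The closed form of [1] remains useful for computation, but none of the four theorems above requires it. We end with two remarks.

*a) Other Alphabets and Gains.* The proof of Thm. 1 also applies to standard Borel inputs and outputs with a finite-valued secret, using regular conditional distributions. In the finite setting it applies to any fixed nonnegative gain function, with expected gain in place of success probability.

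*b) Mechanism Design.* By (3), QM has distortion at least $1-1/(d-1)$ for every bin length, because it resamples all the non-secret coordinates. It is natural to ask how much better one can do by preserving their relative proportions.

## Appendix A: Proof of Thm. 1

**Theorem 1** (restated). *If $\mathcal M_i(\cdot,h)$ has SML at most $\Pi_i$ for all $i$ and $h$, then $\Pi_{\boldsymbol{\mathcal M},\mathfrak g}\le\sum_i\Pi_i$.*

*Proof.* Fix a prior, and let $p_i$ be the best probability of guessing $G$ from $H_i$. Let $\hat G$ be any guess made from $H_i$, and condition on a value $h$ of $H_{i-1}$ that has positive probability. Then $\Theta$ follows its posterior, $\Theta'^{(i)}$ is the output of $\mathcal M_i(\cdot,h)$ on $\Theta$, and $\hat G$ is an attack on that output. So (2), with the posterior as the prior, gives
$$\mathbb P(\hat G=G\mid H_{i-1}=h)\le e^{\Pi_i}\max_g\mathbb P(G=g\mid H_{i-1}=h).$$
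Average over $h$. The maximum on the right averages to $p_{i-1}$, since the best guess from $H_{i-1}$ is the most likely secret given $H_{i-1}$. Hence $p_i\le e^{\Pi_i}p_{i-1}$, and so
$$p_m\le e^{\Pi_1+\dots+\Pi_m}\,p_0.$$
The prior was arbitrary, so this is (2) for $\boldsymbol{\mathcal M}$. ∎

## Appendix B: Proof of Thm. 2

*Proof.* Applying $\widetilde{\mathcal M}$ and then an attack on its output is itself an attack on $\mathcal M$. So the supremum defining $\Pi_{\widetilde{\mathcal M}\circ\mathcal M,\mathfrak g}$ runs over a subset of the ratios defining $\Pi_{\mathcal M,\mathfrak g}$. ∎

## Appendix C: Proof of Thm. 3

*Proof.* Given 3-element subsets $T_1,\dots,T_n$ of a set $\mathbf U$ of size $3k$, it is NP-complete to decide whether $k$ of them cover $\mathbf U$ [14, Problem SP2]. We may assume $k\ge2$. Following [1], let the input $(g,j)\in[k]\times[n]$ have secret $g$ and produce a uniform element of $T_j$. Let $C$ be the largest size of a union $T_{j_1}\cup\dots\cup T_{j_k}$. We claim that the SML is $\log(C/3)$.

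By linearity it suffices to consider deterministic attacks. Such an attack partitions $\mathbf U$ into sets $A_g$ on which it answers $g$. Choose $j_g$ to maximize $|T_j\cap A_g|$. Since the $A_g$ are disjoint,
$$\mathbb P(\hat G=G)\le\sum_g\mathbb P(G=g)\,\frac{|T_{j_g}\cap A_g|}{3}\le p_0\,\frac C3.$$
For equality, take $j_1,\dots,j_k$ attaining $C$, the uniform prior on the inputs $(g,j_g)$, and an attack that answers some $g$ with $\Theta'\in T_{j_g}$. This proves the claim.

The SML is therefore $L=\log k$ if a cover exists, and at most $L'=\log(k-\frac13)$ otherwise. This gives NP-hardness.

Moreover, $L-L'\ge1/(3k)$ and $0<L'\le k$. With $\rho=1/(9k^2)$ we get
$$L/L'\ge1+3\rho>(1+\rho)^2.$$
An estimate within a factor $1+\rho$ thus separates the two cases by an inverse-polynomial margin. Since $1/\rho$ is polynomial in $k$, an algorithm as in the statement would decide the covering problem in polynomial time. ∎

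## Appendix D: Proof of Thm. 4

*Proof.* Write $O(\theta,\theta')=\sum_j\min(\theta_j,\theta'_j)$, so that $D_{\rm TV}=1-O$.

(Randomized Response) Let $\lambda=r/(1+r)$. When RR resamples, the guess is independent of $G$. Since $p_0\ge1/s$,
$$\mathbb P(\hat G=G)\le\lambda+(1-\lambda)p_0\le(\lambda s+1-\lambda)\,p_0=\frac{1+sr}{1+r}\,p_0.$$
Both steps are equalities when $G$ is uniform and $\hat G=\mathfrak g(\Theta')$.

For the distortion, let $U$ be the uniform draw. By symmetry $\mathbb EU_j=1/d$, so
$$\mathbb E\,O(\theta,U)\ge\sum_j\theta_j\,\mathbb EU_j=\frac1d,$$
with equality at $\theta=(1,0,\dots,0)$. By (1), $\Delta_{\rm RR}=(1-\lambda)(1-1/d)$, as stated.

(Quantization Mechanism) The law of the guess depends only on the bin $k$ of the input. Call this law $q_k$. Then
$$\mathbb P(\hat G=G)=\sum_k\ \sum_{g\in\text{bin }k}\mathbb P(G=g)\,q_k(g)\le Kp_0.$$
The output reveals the bin, so equality is attained under a uniform prior on one input per bin.

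For the distortion, let $x=\theta_1$, and let $c$ be the representative of its bin. Then $|x-c|\le\eta$. The output has $\Theta'_1=c$ and, by symmetry, $\mathbb E\Theta'_j=(1-c)/(d-1)$ for $j\ge2$. If $d\ge3$, we apply $\min(u,v)\ge uv$ in the coordinates $j\ge2$ and get
$$
\begin{aligned}
(d-1)\,\mathbb E\,O(\theta,\Theta')&\ge(d-1)\min(x,c)+(1-x)(1-c)\\
&\ge2\min(x,c)+1-x-c\\
&=1-|x-c|\ \ge\ 1-\eta.
\end{aligned}
$$
If $d=2$, then $O(\theta,\Theta')=1-|x-c|$, and the same bound holds. At $\theta=(0,1,0,\dots,0)$ we have $c=\eta$ and $O(\theta,\Theta')=\Theta'_2$, so the bound is attained. By (1), this proves (3).

(Mechanism Comparison) Equal SML means $(1+sr)/(1+r)=K$, that is,
$$\frac1{1+r}=\frac{s-K}{s-1}=1-\frac{K-1}{\tau}.$$
Substituting into the two distortions gives
$$d(d-1)\,(\Delta_{\rm RR}-\Delta_{\rm QM})=(d-1)^2\Big(1-\frac{K-1}{\tau}\Big)-d(d-2+\eta).$$
Since $(d-1)^2-d(d-2)=1$, this is (4). ∎
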